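# Incentivizing Private Federated Learning With Nonadditive Accuracy: Tight $1-1/e$ Mechanisms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A model owner pays data owners whose computation, communication, and privacy costs are private. We ask what it can guarantee when their contributions to accuracy overlap. Hidden costs alone limit the guarantee to $1-1/e$, and so does the difficulty of selecting a good set. We show that these two losses need not compound. When each data owner has one fixed task and accuracy $f$ is monotone submodular, a truthful, prior-free mechanism with polynomially many value queries earns expected utility at least $(1-1/e-\varepsilon)f(O)-c(O)$ for every set $O$ of total cost $c(O)$. Under a hard budget in a large market, with unrestricted computation, we obtain $1-1/e-o(1)$ of the complete-information accuracy in expectation. This holds for fixed tasks with submodular or fractionally subadditive accuracy. It also holds for divisible tasks with linear private costs of any dimension, if accuracy is concave and marginal contributions sum to at most about the total. The constant is optimal in each case. The best earlier submodular guarantee known to us is $1/2$.**

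***Index Terms*—Budget feasibility, differential privacy, federated learning, incentive mechanism, submodularity.**

## I. Introduction

Differentially private federated learning (DPFL) uses the processors, bandwidth, and privacy of its participants. Only the participants know what these resources cost. The model owner must therefore decide whom to hire and what to pay without knowing their costs.

Wu *et al.* [1] formulated this as a contract problem with three private costs. Their solution uses two features of their model: the costs combine into one number, and accuracy is an average of individual scores. Their simulations find the resulting contract close to the complete-information optimum.

In learning, however, the value of one data set depends on which others are present. Overlap makes selection hard, and it changes how much rent each data owner can demand. We ask how close to complete information a mechanism can always come in this situation.

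Write $\kappa=1-1/e$. Even with additive accuracy, private costs limit the guarantee to $\kappa$ [2]. Even with public costs, polynomially many queries to a submodular function limit it to $\kappa$ [3]. One might expect to pay both factors. Our contributions are as follows.

1) For fixed tasks and monotone submodular accuracy, we pay the factor only once. Theorem 1 bounds the model owner's utility, which is the objective in [1]. It needs neither a prior nor a large market, and uses polynomially many queries. Corollary 1 gives the ratio $\kappa-\varepsilon$ under an expected budget with a known prior.
2) For a hard budget in a large market, Theorem 2 attains $\kappa-o(1)$ for submodular and fractionally subadditive accuracy, without a bound on running time. This closes the gap between $1/2$ and $\kappa$ left in [2].
3) Theorem 3 attains the same limit when divisible tasks have multidimensional linear costs, for a class of concave accuracy functions.
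4) The constant is optimal in all three theorems. If each data owner has several indivisible configurations, the two losses do compound: polynomially many queries cannot guarantee $0.469$.

Section II discusses earlier work. Sections III and IV give the model, Section V the mechanisms, and Section VI the matching limits. Section VII concludes. Longer proofs are in the appendices.

## II. Related Works

### A. Incentives for Private Data

Ghosh and Roth [4] introduced auctions for differential privacy, and Fallah *et al.* [5] designed Bayesian mechanisms for private mean estimation. Hu, Wainwright, and Bates [6] study the purchase of data of unknown quality. We assume, as in [1], that the contracted task is carried out.

### B. Procurement With Submodular Values

Singer [7] introduced budget-feasible mechanisms. For large markets, Anari, Goel, and Nikzad [2] proved that $\kappa$ is optimal for additive values. For submodular values they obtained $1/2$ in exponential time and $1/3$ in polynomial time. Jalaly and Tardos [8] improved the latter to $1/2.58$. With independent priors, Balkanski and Hartline [9] obtain about $\kappa^2$ of the optimal mechanism's value. Neogi, Pashkovich, and Swamy [10] give constant factors for multidimensional sellers, against a benchmark adapted to dominant sellers.

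With public costs, the bound $\kappa f(O)-c(O)$ is due to Sviridenko, Vondrák, and Ward [11]. Our time-dependent weights come from Feldman [12] and Harshaw *et al.* [13]. Deng *et al.* [14] obtained such bounds truthfully for *welfare*, which subtracts costs. Theorem 1 subtracts the *payments*, including all information rents.

We also borrow the random price of Bergemann and Schlag [15], the consensus rounding of Goldberg and Hartline [16], and the idea of Bei *et al.* [17] of selecting a set and then pricing an additive lower bound on it. The main new ingredient is the hiring rule of Lemma 1.

## III. Differentially Private Federated Learning

### A. Accuracy

There are $n$ data owners. A task specifies a data size, a privacy budget, and a communication schedule. Initially each data owner has one publicly known task. Hiring a set $S$ produces accuracy worth $f(S)$, with $f(\emptyset)=0$.

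Write $f(i\mid S)=f(S\cup\{i\})-f(S)$. The function is *monotone submodular* if this marginal value is nonnegative and nonincreasing in $S$.

For example, suppose the private releases are independent given the unknown model parameter. Their mutual information with the parameter is then monotone submodular. In a linear Gaussian model it is proportional to
$$\log\det\Big(\mathbf I+\sum_{i\in S}M_i\Big),\tag{1}$$
where $M_i\succeq0$ is the precision that remains after sampling noise and privacy noise.

A monotone $f$ is *fractionally subadditive* (XOS) if every set $T$ has weights $a_i\ge0$ with $\sum_{i\in T}a_i=f(T)$ and $\sum_{i\in S}a_i\le f(S)$ for all $S\subseteq T$. Monotone submodular functions are XOS.

### B. Costs

For a fixed task, the three costs add up to a private number $c_i\ge0$. Write $c(S)=\sum_{i\in S}c_i$. Section V-D treats tasks whose resources vary separately. Differential privacy protects the training records, not the bids.

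## IV. Incentive Problem

A mechanism receives bids, hires a set $S$, and pays rewards $R_i\ge0$. A data owner's utility is its reward minus the cost it incurs. The model owner's utility is $f(S)-\sum_iR_i$.

*Definition 1:* A randomized mechanism is *truthful* if, for every realization of its randomness, reporting true costs is a dominant strategy and gives nonnegative utility. It meets a *hard budget* $B>0$ if $\sum_iR_i\le B$ always.

For fixed tasks we use a standard fact [18]. If lowering a winning bid keeps it winning, then paying each winner the supremum of its winning bids, and losers nothing, is truthful.

Under a budget, the complete-information benchmark is
$$\mathrm{OPT}=\max\{f(S):c(S)\le B\}.$$
Put $w=\max_if(\{i\})$ and $\eta=w/\mathrm{OPT}$. A market is *large* when $\eta$ is small.

## V. Mechanism Design

### A. Hiring One Data Owner

A data owner's marginal value falls unpredictably as others are hired. We need a hiring rule that works for every such history.

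Call a continuous function $h:[0,1]\to(0,\infty)$ a *path* if $[0,1]$ splits into finitely many intervals on which it is either *flat* ($h'=0$) or *rising* ($h'=h$). It will record the largest weighted marginal value seen so far. Define
$$H(t)=\int_0^th,\qquad W(t)=H(t)+(1-t)h(t),\qquad b(t)=h(t)-H(t).$$
The function $W$ is nondecreasing and starts at $h(0)$. For $p\le h(0)$, set $b_p=h(0)$. For $h(0)<p\le W(1)$, let $b_p$ be the value of $b$ when $W$ first reaches $p$. Define
$$Q_t(c)=\int_c^{W(t)}\frac{dp}{b_p+W(t)-p},\tag{2}$$
with $Q_t(c)=0$ for $c\ge W(t)$. This depends only on the path up to time $t$. It will be the probability that bid $c$ has been accepted by then.

*Lemma 1:* For every path and every $c\ge0$, the following hold.

(a) $Q_t(c)$ is nondecreasing in $t$, nonincreasing in $c$, and at most $1$.

(b) The quantity
$$\Gamma(c)=h(0)Q_0(c)+\int_0^1h(t)\,dQ_t(c)-cQ_1(c)-\int_c^\infty Q_1(p)\,dp$$
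is nonnegative.

(c) $\displaystyle \Gamma(c)+c\ge\int_0^1h(t)\big(1-Q_t(c)\big)\,dt.$

*Proof:* See Appendix A. ■

The last two terms of $\Gamma$ subtract the expected threshold payment. Part (b) says that a data owner's weighted contribution covers its reward on average. Part (c) bounds the value missed while it remains unhired.

### B. Utility of the Model Owner

**Algorithm 1.** The input is the bids and an integer $K\ge1$. Put $t_k=k/K$ and $\phi_k=e^{t_k-1}$.

1. Draw independent uniform $\xi_i\in[0,1]$ and set $S=\emptyset$.
2. For $k=0,\dots,K$, visit the remaining data owners in a fixed order. At the visit to $i$:
   - Let $m_{ik}=f(i\mid S)$.
   - If $k=0$, set $h_i(0)=\phi_0m_{i0}$, and discard $i$ if this is zero.
   - If $k>0$, set $h_i(t_k)=\max\{h_i(t_{k-1}),\phi_km_{ik}\}$. Join the two values by a flat piece followed by a rising piece.
   - Add $i$ to $S$ if $Q_{t_k}(c_i)>\xi_i$, using the path $h_i$.
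3. For each hired $i$, repeat the run with the same $\xi$, updating $h_i$ but never hiring $i$. With the resulting path, pay $R_i=\sup\{c:Q_1(c)>\xi_i\}$.

The interpolation exists because submodularity gives $h_i(t_k)\le e^{1/K}h_i(t_{k-1})$.

*Theorem 1:* Let $f$ be monotone submodular, $0<\varepsilon<1$, and $K=\lceil2n/\varepsilon\rceil$. Algorithm 1 is truthful and makes $O(n^3/\varepsilon)$ value queries. For every cost vector and every set $O$,
$$\mathbb E\Big[f(S)-\sum_iR_i\Big]\ge(\kappa-\varepsilon)f(O)-c(O).\tag{3}$$

*Proof:* See Appendix B. ■

The remaining computation is elementary. Since $b_p$ is piecewise constant, (2) is a sum of at most $K+1$ logarithms. Each payment is the root of a monotone function.

*Corollary 1:* Let $f$ be monotone submodular and let the costs have any known prior, possibly correlated. Let $A$ be the supremum of $\mathbb Ef(O)$ over cost-dependent sets with $\mathbb Ec(O)\le B$. Some lottery over hiring nobody and running Algorithm 1 on multiples of $f$ has expected payment at most $B$ and expected accuracy at least $(\kappa-2\varepsilon)A$. The lottery does not depend on the bids.

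*Proof:* Let $v(B)$ be the supremum of expected accuracy over such lotteries. It is concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $B$.

If $\lambda>0$, run Algorithm 1 on $f/\lambda$. By (3),
$$v(B)\ge\mathbb Ef(S)-\lambda\Big(\mathbb E\sum_iR_i-B\Big)\ge(\kappa-\varepsilon)A.$$
If $\lambda=0$, then $v(B)$ is at least the accuracy of every scaling $\mu f$. By (3), this is at least $(\kappa-\varepsilon)A-B/\mu$, and we let $\mu\to\infty$. The extra $\varepsilon$ allows for an unattained supremum. ■

### C. A Hard Budget

We first need an estimate of $\mathrm{OPT}$ that a data owner cannot manipulate to its advantage.

*Lemma 2:* Let $Z\ge0$ be a function of the bids. Suppose that $|Z-Z_i|\le w$, where $Z_i$ does not depend on bid $i$. There is a randomized rule that either excludes $i$ or assigns it an estimate, without using bid $i$, such that:

1) all assigned estimates equal one number $\hat Z$, with $\sqrt Z-\sqrt w\le\sqrt{\hat Z}\le\sqrt Z$;
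2) nobody is excluded with probability at least $1-4\sqrt{w/Z}$.

*Proof:* Draw $U$ uniformly from $[0,1]$. Let $[z]$ be the largest point of $\{0\}\cup\{w(k+U)^2:k=0,1,\dots\}$ not exceeding $\max(z,0)$. Admit $i$ if $[Z_i-w]=[Z_i+w]$, and assign it this value, which must be $[Z]$.

An exclusion requires a positive grid point in $[Z-2w,Z+2w]$. This has probability at most $\sqrt{Z/w+2}-\sqrt{(Z/w-2)_+}\le4\sqrt{w/Z}$. ■

Let $\psi(y)=(1-e^{-y})/y$ and $\psi(0)=1$. This function decreases, and $\psi(1)=\kappa$.

**Algorithm 2.** Apply Lemma 2 to $\mathrm{OPT}$, with $Z_i$ the optimum without $i$, and call the estimate $V$. If $V=0$, hire nobody. Otherwise run the following steps on all bids. Carry out the resulting hires and threshold payments only for admitted data owners.

1. For each $T$ with $f(T)\ge\kappa V$, let $y(T)$ be the largest $y\in[0,1]$ with $f(T)\psi(y)\ge\kappa V$. Select $T$ maximizing $y(T)B-c(T)$, breaking ties in a fixed order. Put $y=y(T)$.
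2. If $y=0$, hire $T$ and stop. Otherwise take XOS weights $a_i$ fixed in advance for $T$, and drop members of weight zero. Draw independent $r_i$ with density $1/[y(1-r)]$ on $[0,1-e^{-y}]$.
3. Offer each member $\mu r_ia_i$, and lower $\mu$ continuously from infinity. Members leave one at a time as their offers reach their bids. Hire those remaining as soon as their offers total at most $B$.

*Theorem 2:* For monotone XOS $f$, Algorithm 2 is truthful, meets the hard budget, and satisfies
$$\mathbb Ef(S)\ge(\kappa-10\sqrt\eta)\,\mathrm{OPT}.$$

*Proof:* See Appendix C. ■

Step 1 may select a set worth less than $\mathrm{OPT}$. It does so only when the set is cheap enough for Step 3 to buy a correspondingly larger part of it.

### D. Multidimensional Costs

Now data owner $i$ supplies a vector $x_i$ from a compact convex set $X_i\subset\mathbb R_+^{k_i}$ containing $0$. Its cost is $\langle c_i,x_i\rangle$, and the whole vector $c_i\ge0$ is private. The coordinates may be resources. They may also be the fractions of training rounds spent in different configurations, each with an arbitrary private cost.

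Let $x_{-i}$ be $x$ with $x_i$ replaced by $0$.

*Assumption 1:* The function $f$ is continuous and concave, and $f(0)=0$. For a known $w>0$ and all $x$,
$$0\le f(x)-f(x_{-i})\le w,\qquad\sum_i\big[f(x)-f(x_{-i})\big]\le f(x)+w.$$

For example, replace $M_i$ in (1) by $\sum_ax_{ia}M_{ia}$. The resulting function is concave, and the second condition follows from submodularity across data owners. Define $\mathrm{OPT}$ and $\eta=w/\mathrm{OPT}$ as before.

*Theorem 3:* Under Assumption 1, a truthful mechanism meets the hard budget and has expected accuracy at least $(\kappa-C\eta^{1/3})\mathrm{OPT}$. The constant $C$ is absolute, and in particular independent of the dimensions $k_i$.

*Proof:* See Appendix D. ■

## VI. Performance Limits

### A. Optimality of the Constant

We recall the additive instance of [2]. Let $f(S)=|S|$, and draw costs independently with distribution function $1/[e(1-c)]$ on $[0,\kappa]$. Their mean is $1-2/e$.

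Every posted price $p\in[0,\kappa]$ yields expected utility $(1-p)\Pr[c\le p]=1/e$. A truthful interim allocation is a mixture of posted prices and rejection, and pays at least what that mixture pays [18]. Hence
$$\mathbb E|S|-\mathbb E\sum_iR_i\le n/e.\tag{4}$$
Since $n/e=\kappa n-\mathbb E\sum_ic_i$, the coefficient $\kappa$ in (3) cannot be increased.

With $B=(1-2/e)n$, we have $\mathrm{OPT}/n\to1$ in probability, whereas (4) gives $\mathbb E|S|\le\kappa n$. The same argument applies to $X_i=[0,1]$. Thus Corollary 1 and Theorems 2 and 3 are also tight.

### B. Indivisible Configurations

Theorem 1 assumes one task per data owner. Combining (4) with a hidden-set construction in the style of [3] shows that this restriction matters.

*Proposition 1:* Suppose each data owner can be hired in at most one of several configurations, and $f$ is monotone submodular on owner–configuration pairs. No truthful mechanism with polynomially many value queries guarantees a fixed fraction above $1-e^{-\kappa}<0.469$ of $\mathrm{OPT}$. This holds even in large markets with a known prior and an expected budget.

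*Proof:* Use the costs and budget above, with the same cost for all configurations of an owner. Fix $0<\delta<1/e$ and give each owner $\lceil(2/\delta)\ln(1/\delta)\rceil$ configurations. Let $O$ contain one uniformly random configuration per owner.

Put $u(x)=e^{-x}$ for $x\le\delta$ and $u(x)=e^{-\delta}(1+\delta-x)$ for $\delta\le x\le1$. Define
$$f(S)=\min\big\{1-\delta,\;1-u(|S\cap O|/n)\,e^{-|S\setminus O|/n}\big\}.$$
As $u$ is positive, decreasing, and convex, $f$ is monotone submodular. Also $\mathrm{OPT}\to1-\delta$ in probability.

Compare $f$ with $f_0(S)=\min\{1-\delta,1-e^{-|S|/n}\}$. They agree when $|S|\ge n\ln(1/\delta)$, because $u(x)\le e^{-x}$. On any fixed smaller set they agree unless $|S\cap O|>\delta n$. By Hoeffding's inequality, this has probability at most $e^{-\delta^2n/2}$.

With probability $1-o(1)$, they therefore agree on all queries and on the output. By (4) and Jensen's inequality, the expected accuracy is at most $1-e^{-\kappa}+o(1)$. Let $\delta\to0$. ■

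## VII. Conclusion

In the settings of Theorems 1–3, overlapping contributions leave the optimal worst-case guarantee at $1-1/e$, its value for additive accuracy.

Two cases are not settled here. We do not obtain this ratio for general submodular accuracy with a hard budget and polynomially many queries together. We also do not determine the best hard-budget ratio for indivisible configurations when computation is unrestricted.

## Appendix A: Proof of Lemma 1

By scaling, assume $h(0)=1$. Put $\ell=1-t$ and $j=h-W$.

On flat intervals, $h$, $W$, $j$, and $Q$ are constant and $b'=-h$. On rising intervals, $b$ is constant, $dW=\ell\,dh$, and $dj=t\,dh$. Since $\ln h\le t$, we have for $p\le W$
$$b=\ell h+j\le b_p\le1,\qquad j\ge h\ln h-h+1\ge0.\tag{5}$$
Write $\nu(p)=1/(b_p+W-p)$. Derivatives in $W$ are taken on rising intervals with $c<W$.

**Step 1: Monotonicity.** Monotonicity in $c$ is clear. Since $b_p\ge b$,
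$$q:=\frac{dQ}{dW}=\frac1b-\int_c^W\nu^2\,dp\ge\frac1{b+W-c}>0.\tag{6}$$

**Step 2: Part (c).** Define $\Gamma_t$ like $\Gamma$, with the final time $1$ replaced by $t$. For $c<W$, its payment term is $\int_c^Wp\,\nu\,dp$. It is constant on flat intervals, and
$$\frac{d\Gamma_t}{dW}=jq-\int_c^W(W-p)\nu^2\,dp.\tag{7}$$
Set
$$\Delta_t=\Gamma_t+c-\int_0^th(s)(1-Q_s)\,ds-\ell h(1-Q_t).$$
While $c\ge W$, we have $\Delta_t=c-W\ge0$. If $c\le1$, then $\Delta_0=\int_c^1(2-p)\nu\,dp+c-1=0$.

The function $\Delta_t$ is constant on flat intervals. On rising intervals, (5)–(7) give
$$\frac{d\Delta_t}{dW}=\frac{d\Gamma_t}{dW}-(1-Q)+\ell hq=\int_c^W\nu\,\big[1-(b+W-p)\nu\big]\,dp\ge0.\tag{8}$$
Thus $\Delta_1\ge0$, which is (c).

**Step 3: Part (b) for the path $h=e^t$.** Here $b=1$ and $1+W=h(1+\ell)$. For $c\le W$, put $g=1+W-c$. Then $Q=\ln g$ and $q=1/g$, and (8) gives $\Delta_t=0$.

If $c\le1$, concavity of the logarithm gives
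$$Q\le\ln h+g/h-1=1-c/h.$$
So $h(1-Q)\ge c$ at all times, and $\Delta_t=0$ implies $\Gamma_t\ge tc+\ell c-c=0$.

If $c>1$, then $\Gamma_t=0$ until $W=c$. Afterwards $1\le g\le W\le h$, and (8) gives
$$\frac{d\Gamma_t}{dW}=\frac{g(1-\ln g)-h(1-\ln h)}g\ge0,$$
because $x(1-\ln x)$ decreases for $x\ge1$.

**Step 4: Part (b) for every path.** We compare with the path of Step 3 at the same value of $W$, marking its quantities by a star.

Integrating $dW=\ell\,dh\le(1-\ln h)\,dh$ gives $W\le h(2-\ln h)-1$, with equality for the starred path. Therefore
$$W\le e-1,\qquad h\ge h^*,\qquad\ell\le1-\ln h\le\ell^*.$$
Since $h^*\ell^*\le1$,
$$b=h(1+\ell)-W\ge1-h^*(\ell^*-\ell)\ge\ell/\ell^*.$$
Consequently $1/b-1\le\ell^*/\ell-1\le1/\ell-1/\ell^*$. Integrating, and using $dh/dW=1/\ell$, we obtain
$$E:=\int_1^W\Big(\frac1{b_p}-1\Big)dp\le h-h^*=j-j^*.$$

For $x\ge0$, the derivative of $z\mapsto x/(z^{-1}+x)^2$ is $2xz/(1+xz)^3\le8/27$. Apply this with $x=W-p$, between $z=1$ and $z=1/b_p$:
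$$\int_c^W(W-p)\nu^2\,dp\le\int_c^W(W-p)(\nu^*)^2\,dp+\frac8{27}E.$$
By (6), $q\ge q^*=1/(1+W-c)\ge1/e$. Hence $jq\ge j^*q^*+E/e$.

As $1/e>8/27$, equation (7) gives $d\Gamma_t/dW\ge d\Gamma^*/dW$. The two quantities agree at $W=\max(1,c)$, so $\Gamma_t\ge\Gamma^*\ge0$.

**Step 5: $Q$ is at most one.** For $t<1$, continue the path from time $t$ by rising until time $1$. Put
$$u=e^\ell-1,\qquad Y=h(u-\ell),\qquad\omega=W+Y\in[1,e-1].$$
The continued path ends with $W=\omega$, and it has $b_p=b$ for $W<p\le\omega$. Let $\bar\nu(p)=1/(b_p+\omega-p)$. Its final value of $Q(0)$ is
$$M(t)=\int_0^\omega\bar\nu\,dp=\int_0^W\bar\nu\,dp+\ln(1+Y/b).$$
By Step 1 and continuity, it suffices to show $M(t)\le1$ for all $t<1$.

We have $M(0)=1$, and $M$ is constant on rising intervals. On flat intervals, $\omega'=Y'=-hu$ and $b'=-h$. Therefore
$$M'=\frac{hu}b(P-L),\qquad P=\frac Y{u(b+Y)},\qquad L=1-b\int_0^\omega\bar\nu^2\,dp.\tag{9}$$

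Let $N(p)=\int_p^\omega\bar\nu$. Since $\bar\nu(p)\le1/(b+\omega-p)$, we have $e^{N(p)}\le(b+\omega-p)/b$, and hence $b\bar\nu\le e^{-N}$. It follows that $b\int_a^\omega\bar\nu^2\le1-e^{-N(a)}$.

Use this with $a=0$ and with $a=1$. On $[0,1]$ we have $b_p=1$, so the integrals there are explicit. We obtain
$$L\ge\max\Big\{e^{-M},\;e^{-M}\Big(1+\frac1\omega\Big)-\frac b{\omega(1+\omega)}\Big\}.\tag{10}$$

We claim that
$$P\le\frac1e+\frac1\omega\Big(\frac1e-\frac b{1+\omega}\Big)_+.\tag{11}$$
The right side is the bound in (10) at $M=1$. Given (11), we get $P-L\le M-1$ whenever $M\ge1$. Also $hu/b\le u/\ell\le e-1$. Grönwall's inequality applied to (9) then gives $M\le1$.

To prove (11), assume $P>1/e$. Put $d=j/h$ and $s=b/h=\ell+d$. From $\ln(1+u)\ge2u/(2+u)$,
$$e>\frac1P=\frac{u(u+d)}{u-\ell}\ge2+u+d\Big(1+\frac2u\Big).\tag{12}$$
Thus $u<e-2$ and $d<u(e-2-u)/2\le(e-2)^2/8<0.065$.

By (5), $\ln h-1+1/h\le d$. The left side increases in $h$ and exceeds $0.072$ at $h=3/2$, so $h<3/2$. As $\omega\ge W=h(1-d)$,
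$$\frac b{1+\omega}\le\frac{sh}{1+0.935h}\le\frac{5s}8.$$
Next, $e^s=(1+u)e^d\le1+u+2d$. So (12) gives $P\le1/(1+e^s)$ and $s<\ln(e-1)$. In this range $5s/8<0.339<1/e$. Since $\omega\le e-1$, it remains to check that
$$\frac1{1+e^s}\le\frac1e+\frac{1/e-5s/8}{e-1}\qquad\text{for }0\le s\le\ln(e-1).$$
The left side is convex and the right side is affine, so the endpoints suffice. At $s=0$ the inequality is $1/2\le1/(e-1)$. At $s=\ln(e-1)$ the left side is $1/e$ and the right side is larger. This proves (11). ■

## Appendix B: Proof of Theorem 1

Fix $i$ and the bids and random numbers of everyone else. The actual run agrees with the run that never hires $i$, up to the moment $i$ is hired. Take $m_{ik}$ and $h_i$ from the latter run. They depend on neither $c_i$ nor $\xi_i$.

By Lemma 1(a), $i$ is hired exactly when $Q_1(c_i)>\xi_i$. The rule is monotone and $R_i$ is its threshold, so the mechanism is truthful. There are at most $n+1$ runs, each with $O(nK)$ queries.

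The conditional probability that $i$ is hired by round $k$ is $Q_{t_k}(c_i)$. Its expected reward is $c_iQ_1(c_i)+\int_{c_i}^\infty Q_1$.

Let $C_i=\phi_km_{ik}$ if $i$ is hired in round $k$, and $C_i=0$ if it is never hired. Hiring occurs only in round $0$ or in a round where $h_i$ rises. In both cases $\phi_km_{ik}=h_i(t_k)$. Since $h_i$ is nondecreasing, Lemma 1(b) gives
$$\mathbb E[C_i-R_i]\ge\Gamma(c_i)\ge0.\tag{13}$$

Let $S_k$ be the hired set after round $k$, and define
$$D_i=\sum_{k<K}(\phi_{k+1}-\phi_k)\,m_{ik}\,\mathbf 1\{i\notin S_k\}.$$
We have $h_i\le f(\{i\})$ and $e^{1/K}-1\le K^{-1}+K^{-2}$. Moreover, the increments of $Q$ sum to at most $1$. Therefore
$$\mathbb ED_i\le(e^{1/K}-1)\sum_{k<K}h_i(t_k)(1-Q_{t_k})\le\int_0^1h_i(1-Q_t)\,dt+\frac{2f(\{i\})}K.$$
Lemma 1(c) now gives
$$\mathbb E[C_i-R_i-D_i]\ge-c_i-2f(\{i\})/K.\tag{14}$$
A discarded owner has $C_i=R_i=D_i=0$, so the outer inequality of (13) and inequality (14) hold for it too. Both remain true after removing the conditioning.

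Summation by parts, with $\phi_K=1$, gives
$$f(S)=\sum_iC_i+\sum_{k<K}(\phi_{k+1}-\phi_k)f(S_k).$$
Monotonicity and submodularity give $f(S_k)\ge f(O)-\sum_{i\in O\setminus S_k}m_{ik}$. Since $\phi_K-\phi_0=\kappa$,
$$f(S)\ge\kappa f(O)+\sum_iC_i-\sum_{i\in O}D_i.$$
Subtract the rewards. Apply (14) inside $O$ and (13) outside $O$. Finally use $\sum_{i\in O}f(\{i\})\le nf(O)$ and $2n/K\le\varepsilon$. ■

## Appendix C: Proof of Theorem 2

**Incentives and budget.** An owner's admission and estimate do not depend on its bid, so fix $0<V\le\mathrm{OPT}$. An optimal set has $y=1$ and a nonnegative score in Step 1. Hence the selected set satisfies
$$c(T)\le yB,\qquad f(T)\psi(y)\ge\kappa V,\qquad f(T)\le\mathrm{OPT}.\tag{15}$$

Changing bid $i$ shifts the scores of all sets containing $i$ equally. Thus every bid at which $i$ is selected yields the same $T$, and lowering such a bid keeps $i$ selected. In Step 3, bid $i$ has no effect until $i$ leaves.

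The allocation is therefore monotone, and each threshold is at most the owner's final offer. If $y=0$, the thresholds are zero by (15). So the mechanism is truthful and meets the budget.

**Accuracy.** Suppose nobody is excluded. If $y=0$, the accuracy is at least $\kappa V$. Otherwise define
$$X(\mu)=\sum_{i\in T}a_i(1-r_i)\mathbf 1\{c_i\le\mu r_ia_i\}.$$
For each fixed $\mu>0$, (15) gives
$$\mathbb EX(\mu)=\frac1y\sum_{i\in T}\big(a_i(1-e^{-y})-c_i/\mu\big)_+\ge\kappa V-\frac B\mu.$$

Let $\mu^*>0$ be the stopping value, and let $A=\{i\in T:c_i\le\mu^*r_ia_i\}$. The offers exceeded $B$ just before stopping, so $\sum_{i\in A}r_ia_i\ge B/\mu^*$. Almost surely, at most one member leaves at $\mu^*$. Since $a_i\le w$,
$$f(S)\ge\sum_{i\in A}a_i-w\ge X(\mu^*)+\frac B{\mu^*}-w\ge\kappa V-w-\sup_\mu|X(\mu)-\mathbb EX(\mu)|.$$

Given the $r_i$, the sets counted by $X(\mu)$ are nested. Symmetrization with independent signs, followed by Doob's $L^2$ inequality, therefore bounds the expected supremum by
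$$4\Big(\sum_ia_i^2\Big)^{1/2}\le4\sqrt{w\,\mathrm{OPT}}.$$
By Lemma 2, $V\ge(1-2\sqrt\eta)\mathrm{OPT}$, and an exclusion has probability at most $4\sqrt\eta$. For $\eta\le1$, the total loss from $\kappa\,\mathrm{OPT}$ is at most $(6\kappa+5)\sqrt\eta\,\mathrm{OPT}\le10\sqrt\eta\,\mathrm{OPT}$. For $\eta>1$ the claim is trivial. ■

## Appendix D: Proof of Theorem 3

Obtain an estimate $V\le\mathrm{OPT}$ from Lemma 2, and put $\hat f=\min(f,V)$. This function is concave. Its marginal contributions sum to at most $\hat f+2w$: they vanish when $f\ge V+w$, and otherwise are at most those of $f$.

**Averaged payments.** For $t\ge0$, let
$$\Phi(t)=\max_x\Big[t\hat f(x)-\sum_i\langle c_i,x_i\rangle\Big],$$
with a measurable choice of maximizer $x(t)$. Let $\Phi_{-i}$ be the maximum with $x_i=0$. The Vickrey–Clarke–Groves payment
$$R_i(t)=\langle c_i,x_i(t)\rangle+\Phi(t)-\Phi_{-i}(t)$$
is truthful, and it is at most $t[\hat f(x(t))-\hat f(x(t)_{-i})]$.

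For $\mu>0$, output the averages
$$\bar x=\int_0^\kappa\frac{x(\mu r)}{1-r}\,dr,\qquad\bar R_i=\int_0^\kappa\frac{R_i(\mu r)}{1-r}\,dr.$$
The weight $1/(1-r)$ is a probability density on $[0,\kappa]$ with mean $1/e$. Costs are linear, so each utility is an average of utilities in truthful mechanisms. This rule is therefore truthful for fixed $V$ and $\mu$.

Define
$$G(\mu)=\int_0^\kappa\frac r{1-r}\,\hat f(x(\mu r))\,dr.$$
The function $\Phi$ is convex, with $\Phi(0)=0$ and $\Phi'(t)=\hat f(x(t))$ almost everywhere. The payment bound and concavity give
$$\sum_i\bar R_i\le\mu\big(G(\mu)+w\big),\qquad f(\bar x)\ge G(\mu)+\frac{\Phi(\mu\kappa)}\mu\ge G(\mu)+\kappa V-\frac B\mu.\tag{16}$$

**Choice of $\mu$.** The function $G$ is nondecreasing. A change of variables, with $0\le\hat f\le V$, gives
$$G(\mu e^s)-G(\mu)\le(e-1)\kappa Vs\le2Vs\qquad(s\ge0).\tag{17}$$
Integration by parts gives
$$\mu G(\mu)=(e-1)\Phi(\mu\kappa)-\int_0^\kappa\frac{\Phi(\mu r)}{(1-r)^2}\,dr.$$
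Since $0\le\Phi(t)-\Phi_{-i}(t)\le tw$, removing one owner changes $G$ by at most $2w$.

Put $z_0=\max\{w,(wV^2)^{1/3}\}$, and let $Z$ be the unique solution of
$$Z=G(B/Z)+z_0.$$
The right side is nonincreasing in $Z$, so removing one owner changes $Z$ by at most $2w$. Apply Lemma 2 again, with fresh randomness and $2w$ in place of $w$. Set
$$z=\big(\sqrt{\hat Z}+\sqrt{2w}\big)^2,\qquad\mu=B/z.$$
An owner admitted both times receives $(\bar x_i,\bar R_i)$, and every other owner receives $(0,0)$. No owner affects its own admission or its values of $V$ and $\mu$. The mechanism is therefore truthful.

Since $z\ge Z$, we have $G(B/z)+w\le Z\le z$. By (16), the budget always holds.

**Accuracy.** By enlarging $C$, we may assume that $\eta$ is small. Then $w\le V$ and $z_0\le Z\le2V$, so
$$1\le z/Z\le\big(1+\sqrt{2w/z_0}\big)^2=1+O(\eta^{1/3}).$$
An exclusion has probability $O(\eta^{1/3})$. If there is none, (16) and (17) give
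$$f(\bar x)\ge\kappa V-(z-Z)-z_0-2V\ln(z/Z)\ge\big(\kappa-O(\eta^{1/3})\big)\mathrm{OPT}.\qquad■$$
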